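\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newenvironment{proof}{\noindent{\bf Proof.}\ }{\hfill\rule{2mm}{2mm}\medskip}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cL{\mathcal{L}}
\def\cP{\mathcal{P}}
\def\cU{\mathcal{U}}
\def\cV{\mathcal{V}}
\def\cW{\mathcal{W}}
\def\sH{\mathscr{H}}
\def\Cl{C_{\rm lin}}
\def\pa{\partial}
\def\ep{\varepsilon}
\def\rmd{\mathrm{d}}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

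\begin{document}

\title{\bf Uniqueness of Viscosity Solutions to Elliptic Master Equations
and the H\"older Exponent $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the elliptic master equation for the adjoint variable of a discounted
infinite-time mean field game. The diffusion is constant, there is no common
noise, and the Hamiltonian has a Lipschitz gradient and is strongly displacement
monotone. Song and Yang constructed a viscosity solution in dimension one from
forward-backward stochastic differential equations (FBSDEs). We prove, in every
dimension and for every discount rate, that the FBSDEs give the only viscosity
solution that has linear growth, has modulus of continuity $o(\delta^{1/2})$ up
to polynomial weights, and satisfies a one-sided condition at infinity. The
constant in this condition cannot be improved in general. In dimension
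$d\ge3$, where the equation is a system tested componentwise, neither can the
exponent $1/2$: we construct a Hamiltonian with a continuum of solutions of
modulus $O(\delta^{1/2}\log^2(1/\delta))$. If the diffusion is nondegenerate and
linear combinations of values at several points are also tested, then continuity
can replace the modulus condition.
\end{abstract}

\noindent{\bf Keywords.} discounted infinite-time mean field games, elliptic
master equations, viscosity solutions, uniqueness, positive maximum principle.

\section{Introduction}

Mean field games go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and
Caines \cite{HMC}. Their master equation records how an equilibrium depends on
the initial distribution of the population; see \cite{CD} for the finite-time
theory. When the horizon is infinite and the cost is discounted, time disappears
and the equation becomes elliptic. This paper concerns the uniqueness of its
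viscosity solutions.

We use the framework of Song and Yang \cite{SY}. Let $r>0$ be the discount rate,
$B$ a Brownian motion in $\R^d$ with constant covariance matrix $a$, and
$H(x,\mu,y)$ the minimized Hamiltonian of the game. Put $G=\pa_yH$ and
$F=\pa_xH$. The population is described by the infinite-time FBSDE
\begin{equation}\label{pop}
\begin{cases}
\rmd X_t=G(X_t,\cL_{X_t},Y_t)\,\rmd t+\rmd B_t,\qquad X_0=\xi,\\
\rmd Y_t=-[F(X_t,\cL_{X_t},Y_t)-rY_t]\,\rmd t+\rmd M_t,
\end{cases}
\end{equation}
where $M$ is a martingale. A representative player who faces a given flow of
distributions $(\nu_t)$ is described by
\begin{equation}\label{rep}
\begin{cases}
\rmd X_t=G(X_t,\nu_t,Y_t)\,\rmd t+\rmd B_t,\qquad X_0=\eta,\\
\rmd Y_t=-[F(X_t,\nu_t,Y_t)-rY_t]\,\rmd t+\rmd M_t .
\end{cases}
\end{equation}
Let $\cV(x,\mu)$ be the value $Y_0$ in \eqref{rep} when $\eta=x$ and $\nu_t$ is
the law of the population started from $\mu$. This function determines the
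equilibrium strategy. Its master equation is, for $i=1,\dots,d$,
\begin{equation}\label{ME}
\begin{split}
r\cU_i={}&F_i(x,\mu,\cU)+G(x,\mu,\cU)\cdot\pa_x\cU_i+\tfrac12\tr(a\,\pa_{xx}\cU_i)\\
&+\int\Big[G(\tilde x,\mu,\cU(\tilde x,\mu))\cdot\pa_\mu\cU_i(x,\mu,\tilde x)
+\tfrac12\tr\big(a\,\pa_{\tilde x}\pa_\mu\cU_i(x,\mu,\tilde x)\big)\Big]\mu(\rmd\tilde x).
\end{split}
\end{equation}

The main theorem of \cite{SY}, Theorem 6.8, states that $\cV$ is a viscosity
solution of \eqref{ME}. It assumes $d=1$, $a=1$, linear dynamics, and a
monotonicity constant larger than $r/2$, and it rests on the FBSDE theory of
\cite{PS,BZ}. Uniqueness is not addressed. Under further smoothness and stability
assumptions, the sequels \cite{SY2,SY3} obtain classical solutions. In
\cite{SY2}, uniqueness is proved for the scalar master equation, whose
$x$-derivative is \eqref{ME}, among regular classical solutions that are
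displacement monotone.

The obstacle to uniqueness of viscosity solutions is that \eqref{ME} is nonlocal
in $\cU$ and has no comparison principle. The same is true in finite time.
There, viscosity solutions defined by smooth test functions appear in
\cite[Vol.~II, Section 4.4.3]{CD}, and Mou and Zhang \cite[Section 1.2]{MZ} point
out that their uniqueness is unclear. The uniqueness theorems for nonsmooth
solutions that we know use other definitions. The Lipschitz, good, weak and weak
viscosity solutions of \cite{BLL,MZ,LLMW} are defined through characteristics or
through approximation. The monotone solutions of Bertucci \cite{Be} and Meynard
\cite{Me} may be merely continuous, but are defined by testing an expression
adapted to the monotonicity.

Here we keep the definition of \cite{SY}, read componentwise when $d>1$, and find
where uniqueness holds. We assume that $(G,F)$ is Lipschitz and strongly
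displacement monotone (Assumption \ref{A}), which covers the setting of
\cite{SY}. Then $\cV$ is a Lipschitz viscosity solution (Theorem \ref{exist}),
and our results are as follows.
\begin{itemize}
\item For all $d\ge1$, $r>0$ and $a\ge0$, the function $\cV$ is the only
viscosity solution that has linear growth, has modulus of continuity
$o(\delta^{1/2})$ up to polynomial weights, and satisfies the one-sided condition
\eqref{S} at infinity (Theorem \ref{main}). The competing solution need not be
differentiable, Lipschitz or monotone. The constant in \eqref{S} is optimal in
the example of \cite{SY} (Example \ref{egS}).
\item For $d\ge3$ the exponent $1/2$ is optimal. There is a Hamiltonian
satisfying Assumption \ref{A} for which a continuum of viscosity solutions have
linear growth, satisfy \eqref{S}, and are H\"older continuous of every order less
than $1/2$ (Theorem \ref{counter}).
\item Let $a$ be positive definite, as in \cite{SY}. If all linear combinations
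$\sum_kc^k\cdot\cU(x^k,\mu)$ are tested, then $\cV$ is still a solution, and it
is the only continuous one of linear growth satisfying \eqref{S} (Theorem
\ref{joint}).
\end{itemize}
Remark \ref{open} lists the cases that remain open.

The proof replaces comparison by a construction of characteristics. Freeze the
coefficients of \eqref{ME} at a solution $\cU$. The viscosity inequalities for
$\cU_i$ then say that the generator still satisfies the positive maximum
principle after $\cU_i$ is added to its domain. This produces one characteristic
along which the $i$-th backward equation holds. It may depend on $i$ and $x$, and
its measure component may be random. Under the modulus condition, however, any
two characteristics stay within $O(h^2)$ of each other up to time $h$, so the
values of $\cU$ along them differ by $o(h)$. Hence the backward equation holds
along every characteristic, and monotonicity finishes the proof.

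Several tools are adapted from earlier work. Solving martingale problems by the
positive maximum principle is classical \cite[Theorem 4.5.4]{EK}; see \cite{LS}
for measure-valued processes, and \cite{CK} for a link between viscosity
solutions and uniqueness in martingale problems. Lemma \ref{var} is an elementary
substitute for the smooth variational principles of \cite{CGKPR,BEZ}. The shift
$y\mapsto y+\theta x$ behind \eqref{S} is used in \cite{BM} and
\cite[Remark 2.11]{Me}. Our counterexample builds on the known device of a
continuous vector field that vanishes on a Cantor set; see
\cite[Section IV]{DL}.

Section \ref{s2} fixes the notation and the notions of solution, and Section
\ref{s3} proves existence. Section \ref{s4} constructs characteristics from
viscosity inequalities. The uniqueness theorems are proved in Section \ref{s5},
and Section \ref{s6} contains the examples.

\section{Preliminaries}\label{s2}

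Fix $r>0$ and a symmetric nonnegative $d\times d$ matrix $a$. All Brownian motions
have covariance $a$. A \emph{set-up} is a filtered probability space satisfying
the usual conditions, together with a Brownian motion $B$ for its filtration
$(\cF_t)$. We write $L^2_r$ for the progressively measurable processes with
$\|v\|_r^2=\E\int_0^\infty e^{-rt}|v_t|^2\rmd t<\infty$.

For a probability measure $\mu$ on $\R^d$, let $\mu(\phi)=\int\phi\,\rmd\mu$ and
$\|\mu\|_p^p=\int|x|^p\rmd\mu$. The space $\cP_2$ carries the Wasserstein distance
$\cW_2$, and $\cP_\infty$ is the set of measures with finite moments of all
orders. A subset of $\cP_2$ is relatively compact if and only if $|x|^2$ is
uniformly integrable over it. Let $E_N=(\R^d)^N\times\cP_2$ and $E=E_1$. For
$z=(x,\mu)$ and $z'=(x',\mu')$ in $E_N$, put
\[
\la z\ra=(1+|x|^2+\|\mu\|_2^2)^{1/2},\qquad \rho(z,z')=|x-x'|+\cW_2(\mu,\mu').
\]
We denote by $\Cl$ the continuous functions, scalar or vector-valued, with
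$|u(z)|\le C\la z\ra$.

\begin{defn}
A function $u\in\Cl$ on $E$ belongs to $\sH$ if there are $k\ge1$ and a bounded
nondecreasing function $\omega$ with $\omega(0+)=0$ such that
\begin{equation}\label{H}
|u(z)-u(z')|\le\omega(\rho)\,\rho^{1/2}\,(\la z\ra+\la z'\ra)^k,\qquad \rho=\rho(z,z').
\end{equation}
\end{defn}
The class $\sH$ contains the Lipschitz functions. It also contains every
$u\in\Cl$ that is H\"older continuous of a fixed order $\gamma>1/2$ on the sets
$\{\la z\ra\le R\}$, with a constant growing polynomially in $R$.

For square-integrable random vectors $X,X',Y,Y'$ on any probability space, write
$\hat X=X-X'$, $\hat Y=Y-Y'$, $\hat G=G(X,\cL_X,Y)-G(X',\cL_{X'},Y')$, and define
$\hat F$ likewise.

\begin{assum}\label{A}
(i) $G$ and $F$ are Lipschitz on $\R^d\times\cP_2\times\R^d$.

(ii) There is $\kappa>0$ such that, for all $X,X',Y,Y'$,
\begin{equation}\label{mon}
\E[\hat Y\cdot\hat G-\hat X\cdot\hat F]\le-\kappa\,\E[|\hat X|^2+|\hat Y|^2].
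\end{equation}
\end{assum}
The proof of \cite[Theorem 4.4]{SY} verifies this assumption, with $\kappa>r/2$,
for the games considered there.

Call $\theta\ge0$ \emph{admissible} if there is $\kappa_\theta>0$ such that, for
all $X,X',Y,Y'$,
\begin{equation}\label{month}
\E\big[\hat Y\cdot\hat G-\hat X\cdot\hat F+\theta(2\hat X\cdot\hat G-r|\hat X|^2)\big]
\le-\kappa_\theta\,\E[|\hat X|^2+|\hat Y|^2].
\end{equation}
Under Assumption \ref{A} all small $\theta$ are admissible, so the supremum
$\theta^*$ of the admissible values is positive. Our condition at infinity is
\begin{equation}\label{S}
\liminf_{\|\mu\|_2\to\infty}\frac1{\|\mu\|_2^2}\int x\cdot\cU(x,\mu)\,\mu(\rmd x)>-\theta^* .
\end{equation}
It holds, for instance, when $\cU$ is displacement monotone, or differs from a
displacement monotone function by a bounded one.

As in \cite{SY}, a \emph{test function} on $E_N$ is a continuous function $\Psi$
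with jointly continuous derivatives $\pa_x\Psi$, $\pa_{xx}\Psi$, $\pa_\mu\Psi$,
$\pa_x\pa_\mu\Psi$, $\pa_{\tilde x}\pa_\mu\Psi$, such that
$\int|\pa_\mu\Psi|^2\rmd\mu$ and $\sup_{\tilde x}|\pa_{\tilde x}\pa_\mu\Psi|$ are
bounded on compact subsets of $E_N$. Given $b:E\to\R^d$ in $\Cl$, define
\[
\begin{split}
\cA\Psi(x^1,\dots,x^N,\mu)={}&\sum_{k=1}^N\Big[b(x^k,\mu)\cdot\pa_{x^k}\Psi
+\tfrac12\tr(a\,\pa_{x^kx^k}\Psi)\Big]\\
&+\int\Big[b(\tilde x,\mu)\cdot\pa_\mu\Psi
+\tfrac12\tr(a\,\pa_{\tilde x}\pa_\mu\Psi)\Big]\mu(\rmd\tilde x).
\end{split}
\]
This is a continuous function on $E_N$. Suppose that $\mu_t=\cL_{X_t}$ is
continuous in $\cP_2$, where $\rmd X_t=b(X_t,\mu_t)\rmd t+\rmd B_t$, and that
$X^1,\dots,X^N$ solve the same equation with independent Brownian motions. With
$Z_t=(X^1_t,\dots,X^N_t,\mu_t)$, It\^o's formula
\cite[Vol.~I, Proposition 5.102]{CD} shows that
$\Psi(Z_t)-\int_0^t\cA\Psi(Z_s)\rmd s$ is a local martingale.

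A continuous scalar function $u$ on $E_N$ is a viscosity solution of the linear
equation $\cA u+g=0$ if, for every test function $\Psi$, we have $\cA\Psi+g\ge0$
at each local maximum of $u-\Psi$ and $\cA\Psi+g\le0$ at each local minimum.

\begin{defn}\label{visc}
Let $\cU:E\to\R^d$ belong to $\Cl$, and set
\begin{equation}\label{bg}
b(z)=G(z,\cU(z)),\qquad g(z)=F(z,\cU(z))-r\cU(z).
\end{equation}
(i) $\cU$ is a viscosity solution of \eqref{ME} if each $\cU_i$ is a viscosity
solution of $\cA\cU_i+g_i=0$ on $E$.

\noindent(ii) $\cU$ is a joint viscosity solution if, for all $N\ge1$ and
$c^1,\dots,c^N\in\R^d$, the function $u=\sum_kc^k\cdot\cU(x^k,\mu)$ is a viscosity
solution of $\cA u+\sum_kc^k\cdot g(x^k,\mu)=0$ on $E_N$.
\end{defn}
For $d=1$ and $a=1$, part (i) is the definition in \cite{SY}. Testing each
component separately is the usual convention for systems arising from backward
equations \cite{BBP}. Clearly (ii) implies (i).

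\section{Infinite-time FBSDEs and existence}\label{s3}

Assumption \ref{A} is in force in this section. The arguments are standard
(compare \cite{PS,BZ,SY}). We include them because we need arbitrary $d$, $a$ and
$\kappa$, and arbitrary set-ups.

A solution of \eqref{pop} or \eqref{rep} is a pair $(X,Y)\in L^2_r$ with $Y$
c\`adl\`ag; its martingale part is then square-integrable on bounded intervals.
In \eqref{rep} we require $\int_0^\infty e^{-rt}\|\nu_t\|_2^2\rmd t<\infty$. Take
two solutions with the same $B$, and let hats denote differences of the
processes and of their coefficients. Since $\hat X$ is absolutely continuous,
the product rule gives
\begin{equation}\label{energy}
e^{-rT}\E[\hat X_T\cdot\hat Y_T]-\E[\hat X_0\cdot\hat Y_0]
=\E\int_0^Te^{-rt}(\hat Y_t\cdot\hat G_t-\hat X_t\cdot\hat F_t)\,\rmd t .
\end{equation}
The first term tends to zero along some sequence $T\to\infty$. Moreover
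$\hat Y_0=\E[\hat Y_t+\int_0^t(\hat F_s-r\hat Y_s)\rmd s\,|\,\cF_0]$. Averaging
over $t\in[0,1]$, we obtain
\begin{equation}\label{Y0}
\E|\hat Y_0|^2\le C\,\E\int_0^1(|\hat Y_t|^2+|\hat F_t|^2)\,\rmd t .
\end{equation}

\begin{lem}\label{fbsde}
On every set-up, \eqref{pop} and \eqref{rep} have unique solutions for all
$\xi,\eta\in L^2(\cF_0)$. The flow $\nu^\mu_t=\cL_{X_t}$ of \eqref{pop} depends
only on $\mu=\cL_\xi$. The function $\cV$ is well defined and Lipschitz, and the
solution of \eqref{rep} with $\nu=\nu^\mu$ satisfies
\begin{equation}\label{dec}
Y_t=\cV(X_t,\nu^\mu_t)\quad\text{a.s., for every }t\ge0 .
\end{equation}
In particular, \eqref{dec} holds for the solution of \eqref{pop}.
\end{lem}

\begin{proof}
We first note that \eqref{mon} also holds pointwise, with the measure held fixed
at any $\mu$. To see this, let $(X,Y,X',Y')$ equal $(x,y,x',y')$ on an event $A$
and $(\zeta,0,\zeta,0)$ off $A$, where $\zeta$ has law $\mu$ and is independent
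of $A$. Divide \eqref{mon} by $\mathbb P(A)$ and let $\mathbb P(A)\to0$. Thus, for
either system, the map $\mathcal K:\Theta=(X,Y)\mapsto(F,-G)$ is
$\kappa$-strongly monotone and Lipschitz on $L^2_r$, say with constant $\ell$.

Fix $c>0$. For $\phi,\psi\in L^2_r$, consider the linear system
\[
\rmd\bar X=(\phi-c\bar Y)\rmd t+\rmd B,\qquad
\rmd\bar Y=-(\psi+c\bar X-r\bar Y)\rmd t+\rmd M,
\]
with the given initial value for $\bar X$. It is solved in $L^2_r$ by
$\bar Y=p\bar X+P$, where $p>0$ satisfies $cp^2+rp=c$ and
$P_t=\E[\int_t^\infty e^{-(r+cp)(s-t)}(\psi_s+p\phi_s)\rmd s\,|\,\cF_t]$. The
solution is unique by \eqref{energy}. Choosing
$(-\psi,\phi)=c\Theta-\mathcal K(\Theta)$ defines a map $\Theta\mapsto\bar\Theta$
whose fixed points are the desired solutions. For two inputs, \eqref{energy} gives
$c\|\bar\Theta-\bar\Theta'\|_r^2=\la\bar\Theta-\bar\Theta',c\hat\Theta-\hat{\mathcal K}\ra_{L^2_r}$.
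Hence
\[
\|\bar\Theta-\bar\Theta'\|_r^2\le(1-2\kappa/c+\ell^2/c^2)\|\hat\Theta\|_r^2 ,
\]
and the map is a contraction for large $c$.

A solution built on the canonical space of $(\xi,B)$ transfers to any set-up,
because martingales for the filtration of $(\xi,B)$ remain martingales for
$(\cF_t)$. By uniqueness, $\nu^\mu$ depends only on $\mu$. For the same reason,
when $\eta=x$, the value $Y_0$ in \eqref{rep} is a constant that does not depend
on the set-up. So $\cV$ is well defined.

By \eqref{energy}, two solutions of \eqref{pop} satisfy
\begin{equation}\label{dm}
\kappa\|\hat\Theta\|_r^2\le\E[\hat\xi\cdot\hat Y_0].
\end{equation}
With \eqref{Y0} and an optimal coupling, this yields
$\int_0^\infty e^{-rt}\cW_2^2(\nu^\mu_t,\nu^{\mu'}_t)\rmd t\le C\cW_2^2(\mu,\mu')$.
For two solutions of \eqref{rep} with flows $\nu^\mu$ and $\nu^{\mu'}$ we then get
$\frac\kappa2\|\hat\Theta\|_r^2\le\E[\hat\eta\cdot\hat Y_0]+C\cW_2^2(\mu,\mu')$.
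By \eqref{Y0},
\begin{equation}\label{stab}
\E|\hat Y_0|^2\le C\big(\E|\hat\eta|^2+\cW_2^2(\mu,\mu')\big).
\end{equation}
So $\cV$ is Lipschitz. The identity $Y_0=\cV(\eta,\mu)$ holds for simple $\eta$
by pasting solutions, and then for all $\eta$ by \eqref{stab}. On the set-up
shifted by $t$, uniqueness for \eqref{pop} shows that $(\nu^\mu_{t+s})_{s\ge0}$ is
the flow issued from $\nu^\mu_t$. The identity at time $0$ on that set-up is
\eqref{dec}.
\end{proof}

\begin{thm}\label{exist}
Under Assumption \ref{A}, $\cV$ is a Lipschitz joint viscosity solution of
\eqref{ME} and satisfies \eqref{S}.
\end{thm}

\begin{proof}
By \eqref{dm} with $\xi'=0$, we have
$\int x\cdot(\cV(x,\mu)-\cV(0,\delta_0))\,\mu(\rmd x)\ge0$. So the lower limit in
\eqref{S} is nonnegative.

Define $b$, $g$, $u$ as in Definition \ref{visc}(ii) with $\cU=\cV$, and let
$\bar g=\sum_kc^k\cdot g(x^k,\mu)$. Suppose that $u-\Psi$ has a local maximum at
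$z=(x^1,\dots,x^N,\mu)$. Solve \eqref{rep} from each $x^k$, with $\nu=\nu^\mu$ and
independent Brownian motions, and put $Z_t=(X^1_t,\dots,X^N_t,\nu^\mu_t)$. By
\eqref{dec}, $u(Z_t)+\int_0^t\bar g(Z_s)\rmd s$ is a martingale. If $\tau$ is the
exit time of $Z$ from a small neighborhood of $z$, It\^o's formula gives
\[
0\ge\E(u-\Psi)(Z_{t\wedge\tau})-(u-\Psi)(z)
=-\E\int_0^{t\wedge\tau}(\cA\Psi+\bar g)(Z_s)\,\rmd s .
\]
Dividing by $t$ and letting $t\to0$ yields $(\cA\Psi+\bar g)(z)\ge0$. Minima are
treated in the same way.
\end{proof}

\section{Characteristics of continuous viscosity solutions}\label{s4}

In this section $b$ is an arbitrary vector field in $\Cl$. Write
$L_\mu\phi=b(\cdot,\mu)\cdot\nabla\phi+\frac12\tr(a\nabla^2\phi)$. A \emph{flow} is
a continuous curve $(\mu_t)$ in $\cP_2$ such that
\begin{equation}\label{FP}
\mu_t(\phi)=\mu_0(\phi)+\int_0^t\mu_s(L_{\mu_s}\phi)\,\rmd s,\qquad \phi\in C_c^\infty(\R^d).
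\end{equation}

We use the superposition principle \cite[Theorem 2.5]{Tr} in the following form.
Let $(m_t)_{t\le T}$ be a weakly continuous curve of probability measures that
solves the Fokker--Planck equation with diffusion matrix $a$ and a Borel drift
$\beta$, where $\int_0^Tm_t(|\beta(t,\cdot)|)\rmd t<\infty$. Then
$m_t=\cL_{X_t}$ for some weak solution of
$\rmd X_t=\beta(t,X_t)\rmd t+\rmd B_t$. In particular, every flow on $[0,T]$ has
such a representation. Gronwall's lemma then gives, for $p\ge2$ and $s,t\le T$,
\begin{equation}\label{mom}
\|\mu_t\|_p\le C_{p,T}(1+\|\mu_0\|_p),\qquad
\cW_2(\mu_t,\mu_s)\le C_T(1+\|\mu_0\|_2)|t-s|^{1/2}.
\end{equation}

A \emph{characteristic} from $z=(x^1,\dots,x^N,\mu)$ is a continuous adapted
process $Z_t=(X^1_t,\dots,X^N_t,\mu_t)$, on a filtered probability space with
independent Brownian motions $B^1,\dots,B^N$, such that almost every path of
$(\mu_t)$ is a flow from $\mu$ and
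\[
X^k_t=x^k+\int_0^tb(X^k_s,\mu_s)\,\rmd s+B^k_t,\qquad k=1,\dots,N.
\]
The flow is allowed to be random.

\begin{prop}\label{char}
Let $u,g:E_N\to\R^m$ belong to $\Cl$. Suppose that $c\cdot u$ is a viscosity
solution of $\cA(c\cdot u)+c\cdot g=0$ for every $c\ne0$. Then, from each
$z=(x,\mu)\in E_N$ with $\|\mu\|_4<\infty$, there is a characteristic along which
$u(Z_t)+\int_0^tg(Z_s)\rmd s$ is a martingale.
\end{prop}
When $m=1$, the hypothesis just says that $u$ is a viscosity solution. The proof
needs two lemmas.

\subsection{A variational lemma and a one-step kernel}

\begin{lem}\label{var}
Let $f:E_N\to\R$ be continuous, with $f(z)\le C-c\la z\ra^2$ for some $c>0$. For
each $\ep>0$ there is a smooth $\phi\ge0$, vanishing near the origin and with
$|\nabla^2\phi|\le\ep$, such that $f(x,\mu)-\mu(\phi)$ attains its maximum.
\end{lem}

\begin{proof}
Take a smooth $\chi\ge0$ that vanishes for $|x|\le1$ and equals $|x|^2$ for
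$|x|\ge2$. Put $\chi_R=R^2\chi(\cdot/R)$. Then $\mu(\chi_R)\to0$ as $R\to\infty$,
for each $\mu\in\cP_2$. Choose $\ep_k>0$ with
$\sum_{k\ge1}\ep_k\|\nabla^2\chi\|_\infty\le\ep$, and let $f_0=f$. Given
$f_{k-1}$, choose $z_k=(x_k,\mu_k)$, and then $R_k\ge k$, such that
\[
f_{k-1}(z_k)\ge\sup f_{k-1}-\ep_k/k,\qquad
\ep_k\,\mu_j(\chi_{R_k})\le2^{-k}\ep_j/j\quad\text{for all }j\le k.
\]
Set $f_k=f_{k-1}-\ep_k\mu(\chi_{R_k})$. The sum $\phi=\sum_k\ep_k\chi_{R_k}$ is
locally finite, and the continuous function $f_\infty=f-\mu(\phi)$ satisfies
\[
f_\infty(z_k)\ge\sup f_{k-1}-2\ep_k/k,\qquad
f_\infty(x,\mu)\le\sup f_{k-1}-\ep_k\,\mu(\chi_{R_k}).
\]
A maximizing sequence $(x^n,\mu^n)$ for $f_\infty$ is bounded, and these
inequalities give $\limsup_n\mu^n(\chi_{R_k})\le2/k$ for every $k$. The sequence
is therefore relatively compact, and the maximum is attained.
\end{proof}

We next define Lyapunov functions. Let
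\[
\vartheta_n(s)=\frac{s^2}{1+s/n},\qquad \psi_n(x)=\vartheta_n(1+|x|^2),\qquad
\Lambda_n(z)=\sum_{k=1}^N\psi_n(x^k)+\mu(\psi_n).
\]
For $s\ge1$ we have $s/2\le\vartheta_n\le\min(ns,s^2)$,
$0\le s\vartheta_n'\le2\vartheta_n$ and $0\le s^2\vartheta_n''\le2\vartheta_n$. So
$\nabla^2\psi_n$ is bounded and $\Lambda_n$ is a test function. Put $s=1+|x|^2$
and $\bar s=1+\|\mu\|_2^2$. Since $\vartheta_n(s)/\sqrt s$ is increasing and
$\vartheta_n$ is convex,
\[
L_\mu\psi_n(x)\le C\vartheta_n(s)+C\frac{\vartheta_n(s)}{\sqrt s}\sqrt{\bar s}
\le C\big(\vartheta_n(s)+\vartheta_n(\bar s)\big)\le C\big(\psi_n(x)+\mu(\psi_n)\big).
\]
Hence there is a constant $C_0$, independent of $n$, such that
\begin{equation}\label{lyap}
\Lambda_n\ge\tfrac12\la z\ra^2,\qquad \cA\Lambda_n\le C_0\Lambda_n .
\end{equation}

Let $\Psi_1,\Psi_2,\dots$ enumerate the finite products of functions
$\varphi(x^1,\dots,x^N)$ and $\mu(\varphi)$, where each $\varphi$ is a sine or a
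cosine with rational frequency vector. Their linear span $\cD$ is an algebra of
bounded test functions that separates the points of $E_N$. For $\Psi\in\cD$ we
have $\cA\Psi\in\Cl$. We extend $\cA$ linearly by the convention $\cA u_i=-g_i$.

\begin{lem}\label{step}
Let $u,g$ be as in Proposition \ref{char}, and let $n\ge2C_0$. For every
$z\in E_N$ there is a finitely supported probability measure $\pi$ on $E_N$ with
\begin{gather}
\big|\pi(f-\tfrac1n\cA f)-f(z)\big|\le n^{-2}
\quad\text{for }f\in\{u_1,\dots,u_m,\Psi_1,\dots,\Psi_n\},\label{k1}\\
(1-C_0/n)\,\pi(\Lambda_n)\le\Lambda_n(z)+n^{-2}.\label{k2}
\end{gather}
\end{lem}

\begin{proof}
Consider the vectors
$\big((\pi(f-\frac1n\cA f))_f,\ (1-C_0/n)\pi(\Lambda_n)+s\big)$, with $\pi$
finitely supported and $s\ge0$. They form a convex subset of $\R^{m+n+1}$, and it
suffices to show that $((f(z))_f,\Lambda_n(z))$ lies in its closure. If it does
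not, separation gives $f=c\cdot u+\Psi$ with $\Psi\in\cD$, and numbers
$\lambda\ge0$, $\delta>0$, such that for all $z'\in E_N$,
\[
(f-\tfrac1n\cA f)(z')-\lambda(1-C_0/n)\Lambda_n(z')\le f(z)-\lambda\Lambda_n(z)-\delta .
\]
Increase $\lambda$ by $\delta/\Lambda_n(z)$ and use \eqref{lyap}. For new
constants $\lambda,\delta>0$ and all $z'$, we obtain
\begin{equation}\label{sep}
(f-\lambda\Lambda_n)(z')+\tfrac1n(\lambda C_0\Lambda_n-\cA f)(z')
\le(f-\lambda\Lambda_n)(z)-\delta\la z'\ra^2 .
\end{equation}
Since $u,g\in\Cl$, we may perturb $c$ and halve $\delta$ so that $c\neq0$.

By Lemma \ref{var}, $f-\lambda\Lambda_n-\mu(\phi)$ has a maximum point $z'$, for
some $\phi$ with $|\nabla^2\phi|\le\ep$. We have $0\le\phi(x)\le\ep|x|^2$ and
$|\nabla\phi(x)|\le\ep|x|$, so
\[
(f-\lambda\Lambda_n)(z')\ge(f-\lambda\Lambda_n)(z)-\ep\la z\ra^2 .
\]
Apply the viscosity inequality for $c\cdot u$ at $z'$, with the test function
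$\lambda\Lambda_n+\mu(\phi)-\Psi$. Together with \eqref{lyap}, it gives
\[
\cA f(z')\le\lambda C_0\Lambda_n(z')+C\ep\la z'\ra^2,
\]
where $C$ does not depend on $\ep$. Inserting both bounds in \eqref{sep} yields
$\delta\la z'\ra^2\le\ep\la z\ra^2+C\ep\la z'\ra^2$. Since $\la z'\ra\ge1$, this
is false for small $\ep$.
\end{proof}

\subsection{Proof of Proposition \ref{char}}

\emph{Step 1: Markov chains.} Start at $z$, and jump at the times $j/n$ according
to the measures of Lemma \ref{step}. This defines a piecewise constant process
$Z^n$, which has finitely many possible values on each interval $[0,T]$. Because
$\|\mu\|_4<\infty$, the numbers $\Lambda_n(z)$ are bounded in $n$. By \eqref{k2},
\[
(1-C_0/n)^j\Lambda_n(Z^n_{j/n})+(\lceil nT\rceil-j)n^{-2},\qquad j\le\lceil nT\rceil,
\]
is a nonnegative supermartingale. Consequently
\begin{equation}\label{chain}
\sup_{t\le T}\E\la Z^n_t\ra^2\le C_T,\qquad
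\mathbb P\Big(\sup_{t\le T}\Lambda_n(Z^n_t)>R\Big)\le C_T/R .
\end{equation}
Let $K_n$ be the finite set of possible values of $Z^n$ on $[0,T]$ at which
$\Lambda_n\le R$. The identity $s=\vartheta_n(s)(1/s+1/n)$ shows that every
$z'=(x',\mu')\in K_n$ satisfies
\[
\la z'\ra^2\le2R,\qquad \int_{|x|>l}|x|^2\,\rmd\mu'\le R\,(l^{-2}+n^{-1})\quad\text{for all }l>0.
\]
Each $K_n$ is finite, so $\bigcup_nK_n$ is relatively compact. Thus, for every
$T$, the paths of $Z^n$ on $[0,T]$ stay in a fixed compact set with probability
arbitrarily close to one, uniformly in $n$.

\emph{Step 2: passage to the limit.} Let $f\in\cD$ or $f=u_i$. By \eqref{k1}, for
large $n$ the process
\[
f(Z^n_t)-\frac1n\sum_{1\le j\le nt}\cA f(Z^n_{j/n})
\]
differs from a martingale by at most $C_ft/n$. Let $f\in\cD$, let $\tau\le T$ be a
stopping time, and denote by $\Delta f$ the increment of $f(Z^n)$ over
$[\tau,\tau+\delta]$, where $\delta\le1$. We have
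$(\Delta f)^2=\Delta(f^2)-2f(Z^n_\tau)\Delta f$ and $f^2\in\cD$. Optional stopping,
the Cauchy--Schwarz inequality and \eqref{chain} give
\[
\E(\Delta f)^2\le C(\delta+1/n)^{1/2}.
\]
By Aldous's criterion \cite{Al}, the processes $f(Z^n)$ are tight.

Jakubowski's criterion \cite{Ja} states that compact containment, together with
tightness of $f(Z^n)$ for all $f$ in a separating family of continuous functions
closed under addition, implies tightness in the Skorokhod space. So a subsequence
of $Z^n$ converges in law to a c\`adl\`ag $E_N$-valued process $Z$ with $Z_0=z$.
The functions $f$ and $\cA f$ belong to $\Cl$, and \eqref{chain} supplies uniform
integrability. It follows that
\begin{equation}\label{MP}
f(Z_t)-\int_0^t\cA f(Z_s)\,\rmd s,\qquad f\in\cD\cup\{u_1,\dots,u_m\},
\end{equation}
are martingales for the augmented filtration of $Z$.

\emph{Step 3: identification.} Let $f=\mu(\varphi)$, with $\varphi$ a sine or
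cosine of rational frequency, and let $M$ be the martingale \eqref{MP}. Here
$\cA(f^2)=2f\cA f$. Comparing \eqref{MP} for $f^2$ with It\^o's formula shows that
the quadratic variation of $M$ is a local martingale. It therefore vanishes, and
$M$ is constant. So the measure component of $Z$ almost surely satisfies
\eqref{FP} for all such $\varphi$. By continuity in the frequency and Fourier
inversion, it satisfies \eqref{FP} for all $\phi\in C_c^\infty$. Its paths are
weakly continuous and c\`adl\`ag in $\cP_2$, hence continuous in $\cP_2$.

Finally, put $B^k_t=X^k_t-x^k-\int_0^tb(X^k_s,\mu_s)\rmd s$. Use \eqref{MP} for the
real and imaginary parts of $\exp(i\sum_kq^k\cdot x^k)$ and integrate by parts.
For all rational $q^k$, the process
$\exp\sum_k(iq^k\cdot B^k_t+\frac t2q^k\cdot aq^k)$ is then a local martingale,
and it is bounded on bounded intervals. Hence $B^1,\dots,B^N$ are independent
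Brownian motions for the filtration of $Z$. Thus $Z$ is a characteristic, and
\eqref{MP} for $f=u_i$ is the required martingale property.
\hfill\rule{2mm}{2mm}

\section{Uniqueness of viscosity solutions}\label{s5}

From now on, $b$ and $g$ are associated with $\cU$ by \eqref{bg}.

\subsection{The backward equation holds along every characteristic}

This subsection uses only Assumption \ref{A}(i). Let $\cU\in\sH$, so that
$b,g\in\sH$ as well. There are $q\ge2$ and a function $\ep(h)$, tending to $0$
with $h$, such that each $f\in\{\cU,b,g\}$ satisfies
\begin{equation}\label{lin}
|f(z)-f(z')|\le\ep(h)\Big(\frac{\rho(z,z')}h+h\,(\la z\ra+\la z'\ra)^q\Big),\qquad 0<h\le1 .
\end{equation}
Indeed, write $v=\la z\ra+\la z'\ra$ in \eqref{H}. If $\rho\le h$, use
$\omega(\rho)\le\omega(h)$ and $\rho^{1/2}v^k\le\rho/h+hv^{2k}$. If $\rho>h$, use
\[
\rho^{1/2}v^k\le h^{1/4}(\rho/h)^{3/4}(hv^{4k})^{1/4}\le h^{1/4}(\rho/h+hv^{4k}).
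\]
Fix $h_0\in(0,1]$ such that $\ep(h)\le1/4$ for $h\le h_0$.

\begin{lem}\label{funnel}
Let $\cU\in\sH$ and $h\le h_0$. Let $(\mu_t)$ and $(\mu'_t)$ be flows on $[0,h]$
from the same $\mu\in\cP_\infty$. Suppose that continuous paths satisfy
\[
x_t=x+\int_0^tb(x_s,\mu_s)\rmd s+w_t,\qquad x'_t=x+\int_0^tb(x'_s,\mu'_s)\rmd s+w_t .
\]
Put $R=\cU(x_h,\mu_h)-\cU(x,\mu)+\int_0^hg(x_s,\mu_s)\rmd s$, and define $R'$
likewise. Then
\[
|R-R'|\le K\,h\,\ep(h)\,\Gamma^q,\qquad \Gamma=1+|x|+\sup_{t\le h}|w_t|,
\]
where $K$ depends only on $\cU$, the data, and an upper bound for $\|\mu\|_{2q}$.
\end{lem}

\begin{proof}
Represent the two flows by weak solutions $\xi$ and $\xi'$. The pair formed by
the initial value and the Brownian motion has the same law in both
representations. We may therefore glue them so that $\xi_0=\xi'_0$ and the
Brownian motions coincide. The number
$D=\sup_{t\le h}(\E|\xi_t-\xi'_t|^2)^{1/2}$ is finite and bounds
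$\cW_2(\mu_t,\mu'_t)$. Subtracting the equations and using \eqref{lin} and
\eqref{mom}, we get $D\le\ep(h)(2D+Kh^2)$. Hence $D\le Kh^2$.

By Gronwall's lemma, $\la(x_t,\mu_t)\ra+\la(x'_t,\mu'_t)\ra\le K\Gamma$. So
$D'=\sup_{t\le h}|x_t-x'_t|$ satisfies $D'\le\ep(h)(D'+D+Kh^2\Gamma^q)$. It follows
that
\[
\sup_{t\le h}\rho\big((x_t,\mu_t),(x'_t,\mu'_t)\big)\le Kh^2\Gamma^q .
\]
Applying \eqref{lin} to $\cU$ and to $g$ completes the proof.
\end{proof}

\begin{thm}\label{every}
Suppose that Assumption \ref{A}(i) holds and that $\cU\in\sH$ is a viscosity
solution of \eqref{ME}. Let $(\mu_t)_{t\le T}$ be a flow with
$\mu_0\in\cP_\infty$. On any set-up, let $X$ be an adapted solution of
$\rmd X_t=b(X_t,\mu_t)\rmd t+\rmd B_t$ with $\cL_{X_0}\in\cP_\infty$. Then
\[
M_t=\cU(X_t,\mu_t)+\int_0^tg(X_s,\mu_s)\,\rmd s
\]
is a martingale on $[0,T]$.
\end{thm}

\begin{proof}
Fix a component $i$ and times $t<t+h\le T$ with $h\le h_0$. Consider a regular
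conditional law of $(X_{t+s},B_{t+s}-B_t)_{s\le h}$ given $\cF_t$. For almost
every value of the conditioning, its second component is a Brownian motion. Its
first component solves the equation driven by that Brownian motion, starting
from $z=(X_t,\mu_t)$.

Fix such a value. Proposition \ref{char}, with $N=m=1$ and $u=\cU_i$, provides a
characteristic from $z$ along which the quantity $R'_i$ of Lemma \ref{funnel} has
mean zero. Glue its law to the conditional law along the Brownian path, and apply
Lemma \ref{funnel} pathwise. Taking expectations gives
\[
\big|\E[M^i_{t+h}-M^i_t\,|\,\cF_t]\big|\le Kh\,\ep(h)(1+|X_t|)^q\quad\text{a.s.}
\]
No measurable selection is needed, since this bound is proved for each value
separately. By \eqref{mom}, $K$ is uniform in $t\le T$, and the moments of $X_t$
are bounded on $[0,T]$. Summing over a uniform partition of $[s,t]$ with mesh $h$,
we obtain $\E|\E[M^i_t-M^i_s|\cF_s]|\le C\ep(h)$. Now let $h\to0$.
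\end{proof}

\subsection{The main theorem}

\begin{thm}\label{main}
Let $d\ge1$, $r>0$ and $a\ge0$, and suppose that Assumption \ref{A} holds. Then
$\cV$ is the unique viscosity solution of \eqref{ME} that belongs to $\sH$ and
satisfies \eqref{S}.
\end{thm}

\begin{proof}
Theorem \ref{exist} shows that $\cV$ has these properties. Let $\cU$ be another
such solution. By \eqref{S} and linear growth, there are an admissible $\theta$
and constants $\ep_0,C>0$ such that
\begin{equation}\label{coer}
\int x\cdot(\cU(x,m)+\theta x)\,m(\rmd x)\ge\ep_0\|m\|_2^2-C,\qquad m\in\cP_2 .
\end{equation}

Fix $\mu\in\cP_\infty$ and $T\ge1$. Proposition \ref{char}, applied to $\cU_1$,
shows that there is a flow $(\mu_t)$ from $\mu$. Represent it on $[0,T]$ by a weak
solution $X$, and continue the Brownian motion after $T$ with independent
increments. Put $Y_t=\cU(X_t,\mu_t)$. By Theorem \ref{every}, $(X,Y)$ satisfies
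the equations \eqref{pop} on $[0,T]$. On the same set-up, let $(X',Y')$ be the
$L^2_r$ solution of \eqref{pop} with $X'_0=X_0$. Then $\cL_{X'_t}=\nu^\mu_t$ and
$Y'_t=\cV(X'_t,\nu^\mu_t)$. Since $\hat X_0=0$, the product rule and \eqref{month}
give
\begin{equation}\label{u1}
\kappa_\theta\,\E\int_0^Te^{-rt}(|\hat X_t|^2+|\hat Y_t|^2)\,\rmd t
\le-e^{-rT}\,\E[\hat X_T\cdot(\hat Y_T+\theta\hat X_T)] .
\end{equation}
Expand the last product. By \eqref{coer} and the linear growth of $\cU$ and $\cV$,
\begin{equation}\label{u2}
\begin{split}
\E[\hat X_T\cdot(\hat Y_T+\theta\hat X_T)]
&\ge\ep_0\|\mu_T\|_2^2-C(1+\|\mu_T\|_2)(1+\|\nu^\mu_T\|_2)-C\|\nu^\mu_T\|_2^2\\
&\ge-C(1+\|\nu^\mu_T\|_2^2),
\end{split}
\end{equation}
with constants independent of $T$. Combining \eqref{Y0}, \eqref{u1} and
\eqref{u2}, we find
\begin{equation}\label{u3}
\int|\cU(x,\mu)-\cV(x,\mu)|^2\mu(\rmd x)=\E|\hat Y_0|^2\le Ce^{-rT}(1+\|\nu^\mu_T\|_2^2).
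\end{equation}
The right-hand side is integrable in $T$, so the left-hand side is zero. If $\mu$
has full support, continuity gives $\cU(\cdot,\mu)=\cV(\cdot,\mu)$. Measures in
$\cP_\infty$ with full support are dense in $\cP_2$, and so $\cU=\cV$.
\end{proof}

\subsection{Continuous joint solutions}

For joint solutions, Proposition \ref{char} gives one characteristic that serves
many players at once. This removes the need for a modulus of continuity.

\begin{thm}\label{joint}
Suppose that Assumption \ref{A} holds and that $a$ is positive definite. Then
$\cV$ is the unique joint viscosity solution of \eqref{ME} that belongs to $\Cl$
and satisfies \eqref{S}.
\end{thm}

\begin{proof}
Let $\cU$ be such a solution, and choose $\theta$ as in \eqref{coer}. Fix
$\mu\in\cP_\infty$ and $T\ge1$. By the law of large numbers there are points
$x^1,x^2,\dots$ whose empirical measures $m^N_0$ converge to $\mu$ in $\cP_2$ and
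have bounded fourth moments. Apply Proposition \ref{char} to
$u=(\cU(x^k,\mu))_{k\le N}$. We obtain a characteristic $(X^1,\dots,X^N,\mu^N)$
such that, with $Y^k_t=\cU(X^k_t,\mu^N_t)$, every process
$Y^k_t+\int_0^tg(X^k_s,\mu^N_s)\rmd s$ is a martingale. On the same space, let
$(X'^k,Y'^k)$ solve \eqref{rep} with $\eta=x^k$, $\nu=\nu^\mu$ and $B=B^k$. Denote
by $m^N_t$ and $m'^N_t$ the empirical measures of the $X^k_t$ and of the $X'^k_t$.
We claim that
\begin{equation}\label{chaos}
\E\sup_{t\le T}\big[\cW_2^2(m^N_t,\mu^N_t)+\cW_2^2(m'^N_t,\nu^\mu_t)\big]\longrightarrow0
\qquad\text{as }N\to\infty .
\end{equation}

Linear growth and \eqref{mom} give $\E\sup_{t\le T}\|m^N_t\|_4^4\le C$ and
$\E\cW_2^4(m^N_t,m^N_s)\le C|t-s|^2$. By Kolmogorov's criterion and \eqref{mom},
the pairs $(m^N,\mu^N)$ are tight in $C([0,T];\cP_2)^2$. For
$\phi\in C_c^\infty$, the martingale
\[
m^N_t(\phi)-m^N_0(\phi)-\int_0^tm^N_s(L_{\mu^N_s}\phi)\,\rmd s
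\]
has variance $O(1/N)$. Hence, for any limit $(m,\tilde\mu)$, both curves almost
surely start from $\mu$ and solve the linear Fokker--Planck equation with drift
$b(\cdot,\tilde\mu_t)$. By superposition, both are marginal laws of weak solutions
of the corresponding SDE. This SDE has constant nondegenerate noise and a drift
of linear growth, so Girsanov's theorem gives uniqueness in law
\cite[Proposition 5.3.10]{KS}. Thus $m=\tilde\mu$. The fourth moment bounds turn
the resulting convergence in probability into the first half of \eqref{chaos}.
The second half is proved in the same way, using \eqref{dec}.

We now repeat the proof of Theorem \ref{main}, with $\E$ replaced by
$\frac1N\sum_k\E$. Two replacements are needed, and each costs $o(1)$ as
$N\to\infty$ with $T$ fixed.

First, in $G$ and $F$ we replace $\mu^N_t$ by $m^N_t$ and $\nu^\mu_t$ by $m'^N_t$.
This is justified by \eqref{chaos} and the Lipschitz property. For each time and
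each sample point, we can then apply \eqref{month} on $\{1,\dots,N\}$ with the
uniform law. This gives the averaged form of \eqref{u1}, up to $o(1)$.

Second, the terminal term contains
$\frac1N\sum_kX^k_T\cdot Y^k_T=\int x\cdot\cU(x,\mu^N_T)\,m^N_T(\rmd x)$. This is
a continuous function of $(m^N_T,\mu^N_T)$ with quadratic growth. Tightness,
\eqref{chaos} and the fourth moment bounds allow us to replace $\mu^N_T$ by
$m^N_T$ in its expectation. We can then apply \eqref{coer} to $m^N_T$. Bounding
the other terms by linear growth and \eqref{chaos} gives the averaged form of
\eqref{u2}, up to $o(1)$.

Together with \eqref{Y0}, these estimates show that
\[
\int|\cU(x,\mu)-\cV(x,\mu)|^2m^N_0(\rmd x)\le Ce^{-rT}(1+\|\nu^\mu_T\|_2^2)+o(1),
\]
with $C$ independent of $N$ and $T$. Letting $N\to\infty$ yields the bound
\eqref{u3}, and we conclude as before.
\end{proof}

\section{Sharpness of the conditions}\label{s6}

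We write $\bar\mu$ for the mean of $\mu$. The first example shows that equality
cannot be allowed in \eqref{S}.

\begin{eg}\label{egS}\rm
Take $d=1$, $a=1$, $r=2$ and $H=2x^2-y^2$, as in \cite[Example 5.2]{SY}. The
quadratic form in \eqref{month} is $-2y^2-4\theta xy-(4+2\theta)x^2$. It is
negative definite exactly when $\theta^2<2+\theta$, so $\theta^*=2$. The function
$px+q\bar\mu$ solves \eqref{ME} exactly when $p^2+p=2$ and $q(1+2p+q)=0$. This
gives the derivatives of the four solutions found in \cite{SY}:
\[
x,\qquad x-3\bar\mu,\qquad -2x,\qquad -2x+3\bar\mu .
\]
They are Lipschitz classical solutions, hence joint viscosity solutions by the
argument of Theorem \ref{exist}. The lower limit in \eqref{S} is $1$ for the
first. For each of the other three it is exactly $-2=-\theta^*$.
\end{eg}

We turn to the exponent $1/2$. In the next theorem the true solution is linear,
and the additional solutions are smooth in $x$ and arbitrarily close to it.

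\begin{thm}\label{counter}
Let $d\ge3$, $r>0$ and $a\ge0$. There is a Hamiltonian $H(x,y)$ satisfying
Assumption \ref{A}, with $\cV(x,\mu)=\frac r2x$, and a nonzero periodic function
$W:\R\to\R^d$ with
\begin{equation}\label{modW}
|W(n)-W(n')|\le C\,\delta^{1/2}\log^2(1/\delta)\qquad\text{for }0<\delta=|n-n'|\le1/2,
\end{equation}
such that, for every $\tau>0$,
\[
\cU^\tau(x,\mu)=\frac r2x+\tau W(\bar\mu_3/\tau)
\]
is a viscosity solution of \eqref{ME} that belongs to $\Cl$ and satisfies
\eqref{S}.
\end{thm}

\begin{proof}
\emph{Step 1: a Cantor set and a closed curve.} Start from $[1/4,5/4]$. At stage
$k\ge1$, remove from each of the $2^{k-1}$ remaining intervals its open middle
interval of length $2^{-k-1}k^{-2}$. The total length removed is $\pi^2/24<1/2$,
so every stage can be carried out. We are left with a nowhere dense compact set
$S_0$ of measure $|S_0|>1/2$. Put $S=S_0+2\pi\mathbb Z$. Every interval $I$ of
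length $l\le1/2$ satisfies
\begin{equation}\label{gap}
\int_I\dist(s,S)\,\rmd s\ge c\,l^2/\log^4(1/l).
\end{equation}
This is clear if the middle third of $I$ misses $S$. Otherwise, let $k$ be the
least integer with $2^{-k}\le l/3$. Then $I$ contains an interval remaining after
stage $k$, and hence a gap of length $2^{-k-2}(k+1)^{-2}\ge cl/\log^2(1/l)$. A gap
of length $l'$ contributes $l'^2/4$, which proves \eqref{gap}.

Identify $\R^2$ with $\mathbb C$, and define
\[
w(s)=\exp\Big(is+\int_0^s\sigma(t)\,\rmd t\Big),\qquad
\sigma=\frac1{200}\Big(1-\frac{2\pi}{|S_0|}\mathbf 1_S\Big).
\]
The function $\sigma$ has mean zero, so $w$ is Lipschitz, $2\pi$-periodic and
bounded away from zero. Off $S$ it is smooth, with $w'=(i+\frac1{200})w$. Almost
everywhere,
\[
w_1'=|w|(-\sin s+\sigma\cos s),\qquad w_2'=|w|(\cos s+\sigma\sin s).
\]
We have $|\sigma|\le\pi/50<\min\{\sin\frac18,\cos\frac{11}8\}$. Therefore
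\begin{equation}\label{slope}
w_1'\le-c<0\quad\text{and}\quad w_2'\ge c>0\qquad\text{a.e. on }(\tfrac18,\tfrac{11}8)\supset S_0 .
\end{equation}
For $v\in\R^2$, let $\beta(v)$ be the distance from $v$ to the cone
$\{te^{is}:t\ge0,\ s\in S\}$. This function is Lipschitz and positively
homogeneous. Since $\beta(w(s))=|w(s)|\sin\min\{\dist(s,S),\pi/2\}$, we have
\begin{equation}\label{beta}
c\dist(s,S)\le\beta(w(s))\le C\dist(s,S).
\end{equation}

\emph{Step 2: the Hamiltonian.} Take $\varrho\in C_c^\infty(\R^2)$ with integral
one. For $v\in\R^d$, write $v'=(v_1,v_2)$ and set
\[
\Phi(v)=v_3\int\beta(v'+v_3\zeta)\varrho(\zeta)\,\rmd\zeta .
\]
Integration by parts gives
\[
\nabla_{v'}\Phi=-\int\beta(v'+v_3\zeta)\nabla\varrho(\zeta)\,\rmd\zeta,\qquad
\pa_3\Phi=\int\beta(v'+v_3\zeta)\big[\varrho-\operatorname{div}(\zeta\varrho)\big]\rmd\zeta .
\]
Hence $\nabla\Phi$ is Lipschitz, and $\pa_3\Phi(v)=\beta(v')$ when $v_3=0$. Put
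$p=r/2$, $\lambda=200r$ and $Jx=(-x_2,x_1,0,\dots,0)$, and define
\[
H(x,y)=H_0(y-px)+p^2|x|^2+\lambda\,y\cdot Jx,\qquad H_0(v)=-\tfrac12|v|^2+\ep\Phi(v).
\]
Then $G=\nabla H_0(y-px)+\lambda Jx$ and $F=-p\nabla H_0(y-px)+2p^2x-\lambda Jy$
are Lipschitz. Because $J$ is skew-symmetric,
\[
\hat y\cdot\hat G-\hat x\cdot\hat F\le-|\hat y|^2-p^2|\hat x|^2+C\ep(|\hat x|^2+|\hat y|^2).
\]
We fix $\ep>0$ so small that Assumption \ref{A} holds.

\emph{Step 3: reduction to one variable.} Let $W=(W_1,W_2,0,\dots,0)$ be bounded
and continuous, and write $\beta(W)=\beta(W_1,W_2)$. Consider $\cU=px+W(n)$, where
$n=\bar\mu_3$. This function belongs to $\Cl$ and satisfies \eqref{S}. A direct
computation gives
\[
b_3=\ep\beta(W(n)),\qquad pb+g=-(r+\lambda J)W(n).
\]
We claim that $\cU$ is a viscosity solution provided that, for each $i$,
\begin{equation}\label{ode}
\ep\beta(W(n))\,\psi'(n)=\big((r+\lambda J)W(n)\big)_i
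\end{equation}
whenever $\psi$ is differentiable and $W_i-\psi$ has a local extremum at $n$.

Suppose that $\cU_i-\Psi$ has a local maximum at $(x,\mu)$, and let $\xi$ have law
$\mu$. Then $\pa_x\Psi=pe_i$ and $\pa_{xx}\Psi\ge0$ at that point. The function
$\psi(t)=\Psi(x,\cL_{\xi+(t-n)e_3})$ has derivative
$\psi'(n)=\int\pa_\mu\Psi\cdot e_3\,\rmd\mu$, and $W_i-\psi$ has a local maximum
at $n$. Put $\tilde b=b(\cdot,\mu)-\ep\beta(W(n))e_3$, whose third component is
zero. Along the laws $\mu_t$ of $\xi+t\tilde b(\xi)+B_t$, the value
$\cU(x,\mu_t)$ is constant. So $\Psi(x,\mu_t)\ge\Psi(x,\mu)$ for small $t$, and
It\^o's formula gives
\[
\int\Big[\tilde b\cdot\pa_\mu\Psi+\tfrac12\tr(a\,\pa_{\tilde x}\pa_\mu\Psi)\Big]\rmd\mu\ge0 .
\]
Adding these relations, we obtain
\[
\cA\Psi+g_i\ge\ep\beta(W(n))\psi'(n)-\big((r+\lambda J)W(n)\big)_i=0 .
\]
At a local minimum the inequalities are reversed. This proves the claim. Taking
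$W=0$ and applying Theorem \ref{main}, we see that $\cV=px$.

\emph{Step 4: the profile.} Define
\[
\mathsf n(s)=\frac\ep\lambda\int_0^s\beta(w(t))\,\rmd t,\qquad (W_1,W_2)=w\circ\mathsf n^{-1}.
\]
By \eqref{beta}, $\mathsf n$ is an increasing homeomorphism of $\R$, and $W$ is
continuous and periodic. We verify \eqref{ode}. For $i\ge3$ we have $W_i=0$ and
$\psi'(n)=0$, so both sides vanish. Let $i\in\{1,2\}$. If
$n\notin\mathsf n(S)$, then $W$ is differentiable at $n$, and
\[
\ep\beta(W)W'=\lambda w'=(r+\lambda J)W .
\]
If $n=\mathsf n(s_0)$ with $s_0\in S$, then \eqref{beta} gives
$|\mathsf n(s)-n|\le C|s-s_0|^2$. By \eqref{slope}, the two-sided difference
quotients of $W_1$ at $n$ tend to $-\infty$, and those of $W_2$ tend to $+\infty$.
So $W_i-\psi$ has no local extremum at $n$ for any differentiable $\psi$. This
proves \eqref{ode}. Since $\beta$ is homogeneous, \eqref{ode} also holds for
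$\tau W(\cdot/\tau)$.

Finally, let $l=|s-s'|$ and $\delta=|\mathsf n(s)-\mathsf n(s')|$. If $\delta$ is
small, then $l\le1/2$, and \eqref{gap} and \eqref{beta} give
$l^2\le C\delta\log^4(1/l)$. So either $l\le\delta$ or
$l\le C\delta^{1/2}\log^2(1/\delta)$. As $w$ is Lipschitz and bounded,
\eqref{modW} follows.
\end{proof}

\begin{rem}\rm
For small $\ep$, this $H$ is the Hamiltonian of a convex problem with linear
dynamics. The drift is $\lambda Jx+\alpha$, and the running cost
$\sup_v[H_0(v)-\alpha\cdot v]-p\,x\cdot\alpha+p^2|x|^2$ is uniformly convex in
$(x,\alpha)$. The additional solutions arise because $\bar\mu_3$ may cross the
Cantor set $\mathsf n(S)$ at different speeds. Each of the two backward equations
holds for one choice of speed, as Proposition \ref{char} requires, but the two
choices differ.
\end{rem}

\begin{rem}\label{open}\rm
Theorem \ref{counter} uses $d\ge3$ and the componentwise Definition
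\ref{visc}(i). For $d\le2$, we do not know whether $\sH$ can be replaced by $\Cl$
in Theorem \ref{main}, although Theorem \ref{joint} gives this for joint solutions
when $a$ is positive definite. For $d\ge3$, the moduli between $o(\delta^{1/2})$
and $\delta^{1/2}\log^2(1/\delta)$, including $O(\delta^{1/2})$, are not decided
here.
\end{rem}

\end{document}
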